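# Frequent Subhypergraph Mining with Threshold One Takes Incremental Polynomial Time for Every Fixed Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequent connected subgraphs cannot be listed in output-polynomial time unless P = NP, even for frequency threshold two. We show that for threshold one the problem is tractable on all graphs, and on all hypergraphs of any fixed rank. That is, the connected subhypergraphs occurring in a database can be listed up to isomorphism in incremental polynomial time, with no further assumption on structure or labels. Their exact numbers of occurrences can be computed in output-polynomial time. The algorithm rests on a new combinatorial theorem. For graphs, this theorem implies that the number of paths of a connected graph is bounded by a fixed polynomial in the number of its non-isomorphic connected subgraphs.

## 1 Introduction

A basic question in pattern mining is when the patterns of a database can be found in time polynomial in their number. Horváth, Bringmann, and De Raedt [9] studied this question for labeled hypergraphs. They proved that frequent connected subhypergraphs cannot be listed in output-polynomial time unless P = NP, even for ordinary graphs. They obtained positive results for injective labelings and asked for further tractable problems. Other positive results restrict the structure of the transactions, for instance to forests [4] or to graphs of bounded tree-width [11] (see [15] for a survey).

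The hardness proof in [9] uses two transactions and threshold two. One transaction encodes a hard instance, and the other keeps the output small. This leaves open whether a single transaction can do both. Equivalently, can we efficiently list *all* connected patterns that occur in a given graph or hypergraph?

There are several reasons to expect a negative answer. Deciding whether one pattern occurs is NP-complete. Recognizing duplicates is the graph isomorphism problem, for which no polynomial algorithm is known (see [1]). Listing only the cyclic patterns of a single graph is intractable [10]. Finally, algorithms that list occurrences, such as [5], do not help, because a pattern may occur exponentially often.

The main contribution of this paper is a positive answer for all labeled hypergraphs of any fixed rank. Together with [9], it determines the complexity of the problem for every fixed threshold and every fixed rank $r\ge2$. The result extends to disconnected patterns, to induced subgraphs of graphs of bounded degree, and to relational structures over a fixed vocabulary. The degree of the polynomial depends on the rank and is very large in our analysis, so we make no claim of practical efficiency.

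The core of the proof is a lower bound on the number of patterns. We show that if a depth-first search can walk through a hypergraph in many ways, then the hypergraph has many non-isomorphic connected subhypergraphs. Lower bounds on the number of non-isomorphic induced subgraphs are known for Ramsey graphs [14] and random graphs [13]. We need a bound for every input, including highly symmetric ones with only polynomially many patterns.

Given this bound, the algorithm combines two known ideas. It stores partial solutions up to rooted isomorphism, as in [2,11], and it computes canonical forms by recursion over elimination trees, in the spirit of [3].

Section 2 collects the necessary notions, and Section 3 states the results. Section 4 proves the combinatorial bound, and Section 5 presents the algorithm. Section 6 lists open problems.

## 2 Notions and Notations

**Hypergraphs.** A *hypergraph* $H$ is a finite set of nonempty finite sets, called *edges*. Its vertex set $V(H)$ is their union, and its *rank* is the largest size of an edge. A *labeled* hypergraph also has a function $\lambda:V(H)\to\mathbb N$. As in [9], a *subhypergraph* is a subset of the edges, with the inherited labels. A nonempty hypergraph is *connected* if any two edges are joined by a sequence of edges in which consecutive members intersect. An *isomorphism* is a bijection between vertex sets that preserves labels, and preserves edges in both directions.

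**Patterns.** A *pattern* is an isomorphism class of connected hypergraphs. We write $\mathrm{occ}(P,H)$ for the number of subhypergraphs of $H$ in the class $P$, and $N(H)$ for the number of patterns with $\mathrm{occ}(P,H)>0$. If $H$ is connected, it has connected subhypergraphs of every size up to $|H|$, so $N(H)\ge|H|$.

**Joints and Twins.** For a hypergraph $X$ and a vertex $v$, let $X(v)=\{e\in X:v\in e\}$. A set $X(v)$ with at least two members is a *joint* of $X$. In rank at most $r$, each edge belongs to at most $r$ joints. Two edges are *twins* in $X$ if they have the same size and contain the same vertices $v$ with $|X(v)|\ge2$. This is an equivalence relation. Two twins are exchanged by an automorphism that fixes all other edges and all joints.

**Extensions.** We use a sequence of distinct edges also as a set. Let $F\subseteq H$ be connected. An *extension* of $F$ is a set $Y\subseteq H\setminus F$ such that $F\cup Y$ is connected. Extensions $Y,Y'$ are *equivalent* if some isomorphism from $F\cup Y$ to $F\cup Y'$ fixes $V(F)$ pointwise. A vertex of $F$ is *exposed* if it lies in an edge of $H\setminus F$.

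**Sunflowers.** A *sunflower* is a family of sets in which any two members have the same intersection, the *kernel*. The members minus the kernel are the *petals*. By the theorem of Erdős and Rado [6], any family of more than $a!\,s^a$ sets of size $a$ contains a sunflower with $s+1$ members.

**Enumeration.** A listing algorithm runs in *output-polynomial time* if its total time is polynomial in the sizes of the input and the output. It runs in *incremental polynomial time* if, in addition, it prints the first $i$ elements in time polynomial in $i$ and the input size (cf. [12]). Logarithms are to base two.

## 3 Mining with Threshold One

A *database* $\mathcal D$ is a finite list of labeled hypergraphs, called *transactions*. The *frequent subhypergraph mining problem* is to list, without repetition, the set $\mathcal F(\mathcal D,t)$ of patterns that occur in at least $t$ transactions.

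**Theorem 1.** *Let $r$ be fixed. For databases $\mathcal D$ of labeled hypergraphs of rank at most $r$, the set $\mathcal F(\mathcal D,1)$ can be listed deterministically in incremental polynomial time. For each transaction $H$, all nonzero numbers $\mathrm{occ}(P,H)$ can be computed in time polynomial in $N(H)$ and the size of $H$.*

No larger threshold is possible. The following is Theorem 2 of [9], with its proof padded to $t$ transactions.

**Proposition 2.** *For every fixed $t\ge2$, the set $\mathcal F(\mathcal D,t)$ cannot be listed in output-polynomial time unless P = NP, even for graphs.*

*Proof.* Take a connected graph $G$ on $n\ge2$ vertices and $t-1$ paths on $n$ vertices, with all labels equal. Fewer than $n$ patterns are frequent. The path on $n$ vertices is among them if and only if $G$ has a Hamiltonian path. □

To state the combinatorial result, call a sequence $(e_1,\dots,e_\ell)$ of distinct edges a *chain* if, for every $i<\ell$, the edges $e_i$ and $e_{i+1}$ share a vertex that lies in none of $e_1,\dots,e_{i-1}$. In a graph, the edge sequence of every path is a chain.

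**Theorem 3.** *For every $r$ there is a constant $\gamma$ such that every connected hypergraph $H$ of rank at most $r$ has the following properties:*

(i) *every chain of $H$ has at most $\gamma\log(2N(H))$ exposed vertices;*

(ii) *$H$ has at most $(2N(H))^\gamma$ chains.*

Both proofs use the following observation, which holds with or without labels.

**Lemma 4.** *Let $H$ have rank at most $r$, and let $F$ be a sequence of distinct edges of $H$ that is connected as a set. Let $F'$ be a sequence of edges in a hypergraph $X$. Consider the extensions $Y$ of $F$ such that $|V(F)\cap V(Y)|\le u$ and some isomorphism $\varphi_Y:F\cup Y\to X$ maps $F$ to $F'$ edge by edge. They fall into at most $r^u$ equivalence classes.*

*Proof.* If such an extension exists, then $V(F')\cap V(X\setminus F')$ has at most $u$ vertices. Each has at most $r$ possible preimages, since the preimage must lie in a prescribed edge of $F$. Suppose that $\varphi_Y^{-1}$ and $\varphi_{Y'}^{-1}$ agree on these vertices. Then $\varphi_{Y'}^{-1}\varphi_Y$ maps $Y$ onto $Y'$, preserves $V(F)$, and fixes $V(F)\cap V(Y)$ pointwise. Redefining it as the identity on the rest of $V(F)$ shows that $Y$ and $Y'$ are equivalent. □

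## 4 The Number of Chains

In this section we prove Theorem 3. Erasing labels cannot increase $N(H)$, so we assume that $H$ is unlabeled. Put $m=|H|$, $N=N(H)$, and $L=\lceil\log(2N)\rceil$. Then $m\le N\le2^L$. All constants hidden in $O(\cdot)$ depend only on $r$.

We first introduce subhypergraphs, called frames, that can be found again inside an unmarked pattern at a controlled cost. Varying the edges around a frame then produces many different patterns. Hence a cheap frame must have a small boundary. Finally, we show that a chain with many self-intersections would contain a cheap frame with a large boundary.

### 4.1 Frames

A *frame* is a nonempty sequence $F=(g_1,\dots,g_\ell)$ of distinct edges of $H$, together with a *link*
$$v_i\in g_i\cap(g_1\cup\dots\cup g_{i-1})$$
for each $i\ge2$. Let $n_i$ be the number of joints of $F$ whose first member is $g_i$. For $i\ge2$, let $c_i$ be the number of edges among $g_i,\dots,g_\ell$ that contain $v_i$. Let $d(v)$ be the number of edges of $H\setminus F$ that contain $v$. The *cost* and the *boundary* of $F$ are
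$$\kappa(F)=\sum_{i\ge1}\max(n_i-1,0)+\sum_{i\ge2}(c_i-1),\qquad b(F)=\sum_{v\in V(F)}\log(1+d(v)).$$
The first sum in $\kappa(F)$ is at most the number of joints of $F$ that are not of the form $\{g_i,g_{i+1}\}$. The number of exposed vertices is at most $b(F)$.

The frame defines a random process, the *search for $F$*, which can be run in any hypergraph $X$. It is used only for counting. For $i=1,\dots,\ell$ it performs two steps.

1. If $i=1$, choose an edge $x_1\in X$ uniformly. Otherwise put $A=J(v_i)\setminus\{x_1,\dots,x_{i-1}\}$. Choose uniformly a twin class of $X$ that meets $A$, and then choose uniformly an edge $x_i\in A$ in that class.
2. For each link $v$ whose first edge in $F$ is $g_i$, choose uniformly a joint $J(v)$ of $X$ that contains $x_i$ and none of $x_1,\dots,x_{i-1}$.

The search fails if a choice is impossible, and otherwise returns $(x_1,\dots,x_\ell)$. It depends on $F$ only through the isomorphism type of the sequence with its links, and it commutes with isomorphisms of $X$.

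**Lemma 5.** *Let $Y$ be an extension of a frame $F$, and run the search for $F$ in $X=F\cup Y$.*

(i) *If $Y$ meets at most $y$ twin classes of $X$, then with probability at least $m^{-1}2^{-O(\kappa(F)+y)}$ the search returns the image of $F$ under an automorphism of $X$.*

(ii) *If $X=H$ and all $c_i$ equal $1$, then with probability at least $m^{-1}2^{-O(\kappa(F)+b(F))}$ it returns $F$ itself.*

*Proof.* Call $x_i=g_i$ and $J(v)=X(v)$ the *true* choices. Put $W=V(F)\cap V(Y)$, and let $u_i$ count the vertices of $W$ whose first edge in $F$ is $g_i$.

After true choices, at most $n_i+u_i$ joints are available in step 2. That step makes at most $r$ choices, and makes none unless $n_i\ge1$. Since $a\le2^{a-1}$ for positive integers $a$, the conditional probabilities of all true choices of joints have product at least
$$2^{-r(\kappa(F)+|W|)}.\tag{1}$$

For (ii), we have $|W|\le b(F)$, and the links are distinct because all $c_i=1$. After true choices, the set $A$ in step 1 has $1+d(v_i)$ members. Thus $g_i$ is chosen with probability at least $(1+d(v_i))^{-2}$. The product of these bounds is at least $2^{-2b(F)}$. Together with (1) and the factor $1/m$ for $x_1$, this proves (ii).

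For (i), say that the search is *on track* if one automorphism $\alpha$ of $X$ maps all true choices so far to the choices made. In step 1 it suffices to choose the twin class of $\alpha(g_i)$. Indeed, exchanging two unused twins changes no earlier choice.

For $v\in V(F)$, let $w(v)$ be the number of twin classes that meet $Y(v)$. Twins contain the same vertices of $W$, so $|W|\le\sum_v w(v)\le ry$. For $i\ge2$, the search stays on track in step 1 with probability at least $1/(c_i+w(v_i))$.

The indices $i$ with the same link $v_i=v$ have distinct values $c_i$. If $c$ is the largest of these values, then
$$\prod_{i:\,v_i=v}\frac{c_i+w(v)}{c_i}\le\binom{c+w(v)}{c}\le2^{c-1+w(v)}.$$
As $\prod_i c_i\le2^{\kappa(F)}$, we obtain $\prod_i(c_i+w(v_i))\le2^{2\kappa(F)+ry}$. The bound (1) applies unchanged to a search that is on track, and (i) follows. □

**Lemma 6.** *Let $F$ be a frame. The extensions $Y$ that meet at most $y$ twin classes of $F\cup Y$ fall into at most $2^{O(\kappa(F)+y+L)}$ equivalence classes.*

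*Proof.* Fix a representative $X$ of each of the $N$ patterns, and let $p$ be the probability bound of Lemma 5(i). For each $Y$, an isomorphism from $F\cup Y$ to its representative $X$ maps $F$ to a sequence of edges. The search in $X$ returns a member of the $\mathrm{Aut}(X)$-orbit of this sequence with probability at least $p$.

Hence at most $1/p$ orbits arise for each $X$. Fix one sequence in each orbit and apply Lemma 4 with $u=ry$. This gives at most $Np^{-1}r^{ry}$ classes. □

### 4.2 The Boundary of a Frame

**Lemma 7.** *There is a positive integer $C$, depending only on $r$, such that $b(F)\le C(\kappa(F)+L)$ for every frame $F$.*

*Proof.* Put $z=\kappa(F)+L$. We use two facts repeatedly. By Lemma 6, a family of pairwise inequivalent extensions, each meeting $O(z)$ twin classes, has size $2^{O(z)}$. Also, $\binom Tz\le2^{O(z)}$ implies $T=O(z)$, because $\binom Tz\ge(T/z)^z$ for $T\ge z$.

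*Traces.* The *trace* of an edge $e\in H\setminus F$ is $e\cap V(F)$. We consider only nonempty traces, and let $T$ be their number. Choose one edge for each trace. Distinct $z$-subsets of the chosen edges are inequivalent extensions. Hence $T=O(z)$.

Let $d_\tau$ be the number of edges with trace $\tau$. Since $d(v)=\sum_{\tau\ni v}d_\tau$,
$$b(F)\le r\sum_\tau\log(1+d_\tau).$$
Let $S_\tau$ be a largest sunflower of edges of equal size with trace $\tau$, and put $q_\tau=\lfloor\sqrt{|S_\tau|/(2r)}\rfloor$. The Erdős–Rado theorem gives $d_\tau\le r\cdot r!\,|S_\tau|^r$. Thus $\log(1+d_\tau)=O(1+\log(1+q_\tau))$, and it suffices to prove
$$\sum_\tau\log(1+q_\tau)=O(z).\tag{2}$$

*Rich and poor traces.* Discard the traces with $q_\tau=0$. For the others, the petals of $S_\tau$ avoid $V(F)$. Process these traces in nondecreasing order of $q_\tau$, starting with $R=\emptyset$. If $S_\tau$ has $q_\tau$ edges whose petals avoid $V(R)$, call $\tau$ *rich*, let $R_\tau$ be a set of $q_\tau$ such edges, and add them to $R$. Otherwise call $\tau$ *poor*. At the end, the petals of all edges of $R$ are pairwise disjoint.

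Consider an extension consisting of a subset of $R$ and at most $z$ further edges. The kernels of the rich traces and the further edges have at most $r(T+z)$ vertices, so they meet at most that many petals of $R$. Within each $R_\tau$, the selected edges with untouched petals are twins. The extension therefore meets only $O(z)$ twin classes.

*The rich traces.* Select any number of edges from each $R_\tau$. Different vectors of numbers give inequivalent extensions, because equivalence preserves traces. Therefore
$$\prod_{\tau\text{ rich}}(1+q_\tau)\le2^{O(z)}.\tag{3}$$

*The poor traces.* Give each vertex of $V(R)\setminus V(F)$ a *color*, namely the first rich trace $\rho$ for which it lies in $V(R_\rho)$. For a poor trace $\tau$, the *signature* of an edge of $S_\tau$ consists of $\tau$ and the set of colors on that edge.

When a poor trace $\tau$ was processed, more than $|S_\tau|-q_\tau\ge rq_\tau^2$ of its petals met $V(R)$. Each earlier color $\rho$ is given to at most $rq_\rho\le rq_\tau$ vertices. Since the petals are disjoint, at least $q_\tau$ colors appear on $S_\tau$. Its edges thus have at least $q_\tau/r$ different signatures.

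Choose one edge for each signature, and add $z$ of the chosen edges to $R$. An equivalence between two such extensions maps each $R_\rho$ onto itself, since $R_\rho$ consists of all their edges with trace $\rho$. It therefore preserves colors and signatures. So distinct $z$-subsets give inequivalent extensions, and there are $O(z)$ signatures. Hence $\sum_{\tau\text{ poor}}q_\tau=O(z)$. Together with (3), this proves (2). □

### 4.3 The Excess of a Chain

We need a lemma on ordinary graphs. Let $\Gamma$ be a graph on $\{1,\dots,\ell\}$. A *branch node* is a node of degree at least three. A *run system* is a sequence $P_1=\{1\},P_2,\dots,P_j$ of nonempty node sets, called *runs*, with the following properties:

- every node of $P_a$ is smaller than every node of $P_{a+1}$;
- each run, in increasing order, is an induced path;
- for $a\ge2$, the first node of $P_a$ has a neighbor in an earlier run, and no other node of $P_a$ does.

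**Lemma 8.** *For all integers $D\ge2$ and $M\ge1$ there is a $K$ with the following property. Suppose that $\Gamma$ has maximum degree at most $D$ and contains all edges $\{p,p+1\}$. Then $\Gamma$ has a run system, with $j$ runs say, such that*

(i) *$\Gamma$ has at most $Kj$ branch nodes;*

(ii) *at least $M(j-1)$ nodes outside the runs have a neighbor in a run.*

*Proof.* Put $\mu=4DM$ and $K=4MD^\mu$. Start with $P_1=\{1\}$ and add one run in each round. Let $p$ be the largest node chosen so far. If fewer than $K$ branch nodes are larger than $p$, stop. Otherwise let $Q$ be the shortest interval that starts at $p+1$ and contains $K$ branch nodes. A *contact* is a node of $Q$ with a neighbor in an existing run. In particular, $p+1$ is a contact.

*Case 1: there are more than $4M$ contacts.* The largest contact alone forms the new run. The other contacts will never be chosen.

*Case 2: there are at most $4M$ contacts.* Run a breadth-first search in $Q$ from the set of contacts, moving only from smaller to larger nodes. It reaches all of $Q$ and gives a forest with at most $4M$ roots. Every path from a root is a shortest increasing path from the contacts. It is therefore induced and contains no second contact.

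Each node has at most $D$ children. A node that is not a branch node has at most one child, since it has a parent or a neighbor in an existing run. If every path from a root had fewer than $\mu$ branch nodes, each tree would have fewer than $D^\mu$ branch nodes. This is impossible, since $Q$ has $K$ of them. So some path from a root has at least $\mu$ branch nodes, and we take it as the new run.

Each round advances $p$ past at most $K$ branch nodes, and fewer than $K$ remain at the end. This proves (i).

Let $\beta$ be the number of nodes counted in (ii), and let $j_1,j_2$ be the numbers of rounds of the two kinds. The contacts skipped in different rounds of Case 1 are distinct, so $4Mj_1\le\beta$.

Every branch node in a run is incident with an edge that leaves the run. At most $D\beta$ edges join the runs to the remaining nodes, and at most $D(j-1)$ edges join two different runs. Thus $\mu j_2\le D\beta+2D(j-1)$, and
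$$j-1=j_1+j_2\le\frac{\beta}{2M}+\frac{j-1}{2}.$$
This proves (ii). □

The *excess* $k(\sigma)$ of a chain $\sigma=(e_1,\dots,e_\ell)$ is the number of joints of $\sigma$ that are not of the form $\{e_i,e_{i+1}\}$.

**Lemma 9.** *Every chain $\sigma$ has excess $O(L)$.*

*Proof.* With $C$ from Lemma 7, put
$$\Delta=2^{2C}+1,\qquad D=r\Delta,\qquad M=4Cr\Delta^3+1.$$
An edge of $\sigma$ is *early for* a vertex $v$ if it is among the first $\Delta$ edges of $\sigma$ that contain $v$. Let $\Gamma$ be the graph whose nodes are the edges of $\sigma$, two being adjacent if they are early for a common vertex. Its degree is at most $D$. Consecutive edges of $\sigma$ are adjacent, by the definition of a chain.

Number the nodes in *reverse* order, starting with $e_\ell$, and take the run system given by Lemma 8.

Each joint counted by $k(\sigma)$ contains two edges that are adjacent in $\Gamma$ but not consecutive in $\sigma$. We can take its two members if it has only two, and its first and third otherwise. One of them is a branch node, unless they are $e_1$ and $e_\ell$. Each edge lies in at most $r$ joints, so
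$$k(\sigma)\le r(Kj+1).\tag{4}$$
It remains to show that $j=O(L)$.

Concatenate the runs to form a frame $F=(g_1,g_2,\dots)$. For $i\ge2$, choose as link $v_i$ a vertex witnessing the adjacency of $g_i$ to its predecessor in its run. If $g_i$ starts a run, use its adjacency to an earlier run. In both cases $g_i$ is early for $v_i$. Since the order is reversed, every later edge of $F$ that contains $v_i$ is also early for $v_i$.

Call a vertex *special* if it lies in the first edge of a run. There are at most $rj$ special vertices. If $v$ is not special, its early edges in $F$ form a clique of $\Gamma$ that contains no first node of a run. Hence there are at most two of them, and if there are two, they are consecutive in one run.

It follows that $c_i=1$ whenever $v_i$ is not special. A special vertex is the link of at most $\Delta$ edges, each with $c_i\le\Delta$. Thus $\sum_i(c_i-1)\le r\Delta^2j$.

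Call a vertex of $F$ *heavy* if it is not special and lies in more than $\Delta$ edges of $\sigma$. Let $h$ be the number of heavy vertices. Each has $d(v)\ge\Delta-2$ and so contributes at least $2C$ to $b(F)$. Therefore $h\le b(F)/(2C)$.

If $v\in V(F)$ is neither special nor heavy, all its edges in $\sigma$ are early for it. Then $F(v)$ is a single edge or a pair $\{g_i,g_{i+1}\}$. Consequently,
$$\kappa(F)\le h+rj+r\Delta^2j\le\frac{b(F)}{2C}+2r\Delta^2j.$$
Substituting this into Lemma 7 gives $b(F)\le2C(2r\Delta^2j+L)$.

Each node counted in Lemma 8(ii) is early for an exposed vertex of $F$. Hence
$$M(j-1)\le\Delta\,b(F)\le(M-1)j+2C\Delta L.$$
So $j\le M+2C\Delta L$, and (4) completes the proof. □

### 4.4 Proof of Theorem 3

Let $\sigma=(e_1,\dots,e_\ell)$ be a chain. Its reversal $F$ is a frame, where the link of $e_i$ is a vertex of $e_i\cap e_{i+1}$ that lies in none of $e_1,\dots,e_{i-1}$. All its numbers $c_i$ equal $1$, so $\kappa(F)\le k(\sigma)$. Lemmas 9 and 7 give
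$$\kappa(F)=O(L),\qquad b(F)=O(L).\tag{5}$$
This proves (i).

Call two chains *alike* if an isomorphism maps one to the other edge by edge. Alike chains can be given corresponding links, and then their reversals define the same search. By Lemma 5(ii) and (5), this search in $H$ returns each of these reversals with probability at least $2^{-O(L)}$. Thus each class of alike chains has $2^{O(L)}$ members.

Every class contains an ordering of one of $N$ fixed connected subhypergraphs $X$. It remains to show that each $X$ can be ordered as a chain in only $2^{O(L)}$ ways.

Generate an ordering backwards at random. Choose the last edge uniformly. Then repeatedly choose, uniformly, an unused edge that shares with the current edge a vertex lying in no other unused edge.

Suppose that this process has produced the suffix $e_p,\dots,e_\ell$ of a chain ordering $\sigma$, where $p>1$. Then $e_{p-1}$ is a candidate. Any other candidate $e_q$ gives a joint whose first two members are $e_q$ and $e_p$, with $q<p-1$. This joint counts towards $k(\sigma)$, and different pairs $(q,p)$ give different joints. There are thus at most $k(\sigma)$ wrong candidates over all steps. So $\sigma$ is produced with probability at least $m^{-1}2^{-k(\sigma)}\ge2^{-O(L)}$. This proves (ii). □

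## 5 The Mining Algorithm

We now restore the labels. Let $H$ be connected and of rank at most $r$. In Sections 5.1 and 5.2, *polynomial* means polynomial in $N(H)$ and the size of the input.

We also allow the empty chain. The *bridges* of a chain $\sigma$ are the classes of $H\setminus\sigma$ under the equivalence relation generated by sharing a vertex outside $V(\sigma)$. An edge $e$ of a bridge $B$ is *admissible* if the concatenation $\sigma e$ is a chain. We call $(\sigma,B)$ a *state* if $B$ has an admissible edge. In particular, $(\emptyset,H)$ is a state.

Let $e$ be admissible for $(\sigma,B)$. Then $B\setminus\{e\}$ is partitioned into bridges $B'$ of $\sigma e$, and every $(\sigma e,B')$ is again a state. To see this, walk from an edge of $B'$ to $e$ through vertices outside $V(\sigma)$. The walk leaves $B'$ through a vertex of $e\setminus V(\sigma)$, so $B'$ has an admissible edge.

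### 5.1 Canonical Forms

**Lemma 10.** *Let $X$ be a connected subhypergraph of $H$, possibly with new labels. In polynomial time one can compute a string that depends only on the isomorphism class of $X$ and determines that class.*

*Proof.* We use the states of $X$. A *naming* of a subset of $V(\sigma)$ gives its vertices distinct names $(i,a)$, where $i$ is the position of the first edge of $\sigma$ containing the vertex and $1\le a\le r$.

For a state $(\sigma,B)$ and a naming $\pi$ of $V(\sigma)\cap V(B)$, define $\mathrm{code}(\sigma,B,\pi)$ recursively. Try every admissible edge $e$ and every extension of $\pi$ to $e\setminus V(\sigma)$, as a naming for $\sigma e$. For each choice, write down

- the sorted list of names and labels of the vertices of $e$, and
- the sorted list of codes of the states $(\sigma e,B')$ with $B'\subseteq B$, using the restricted namings.

Take the lexicographically least of these bracketed expressions.

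The string $\mathrm{code}(\emptyset,X,\emptyset)$ is invariant under isomorphism. It describes a tree with one node for each edge of $X$, with the root at depth one. A name $(i,a)$ refers to the vertex introduced under that name at depth $i$ on the path from the root. Vertices introduced at different nodes are distinct, because different bridges share no vertex outside their chain. Thus the string determines $X$ up to isomorphism.

Every chain of $X$ is a chain of $H$, and the vertices of $V(\sigma)\cap V(B)$ are exposed. By Theorem 3, there are polynomially many states, each with at most $r^{\gamma\log(2N(H))}$ namings. We evaluate each triple once and store the result. One evaluation compares at most $|H|\,r!$ strings of polynomial length. □

### 5.2 Computing the Patterns

Starting from $(\emptyset,H)$, choose one admissible edge in each state and continue with the resulting states. This gives a *decomposition tree* with $|H|$ nodes. A node $x$ has a state $(\sigma_x,B_x)$ and a chosen edge $e_x$. Write $\sigma_x^+=\sigma_xe_x$.

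Let $\mathcal A_x$ be the family of sets $Y\subseteq B_x$ for which $\sigma_x^+\cup Y$ is connected. Write $Y\sim_xY'$ if both or neither contain $e_x$, and $Y\setminus\{e_x\}$ and $Y'\setminus\{e_x\}$ are equivalent extensions of $\sigma_x^+$. Algorithm 1 computes a table $T_x$ that holds a representative and the size of each class of $\sim_x$.

---

**Algorithm 1.** Pattern Census

**Require:** a connected labeled hypergraph $H$ of rank at most $r$
**Ensure:** all patterns $P$ occurring in $H$, with the numbers $\mathrm{occ}(P,H)$

1. Build a decomposition tree and let $U$ be an empty list.
2. For each node $x$, from the leaves upwards:
   - (a) Set $T_x:=\{(\emptyset,1),(\{e_x\},1)\}$.
   - (b) For each child $x'$ in turn, replace $T_x$ by the list of all $(Y\cup Z,aa')$ such that $(Y,a)\in T_x$, $(Z,a')\in T_{x'}$, and $\sigma_x^+\cup Z$ is connected. After each child, merge $\sim_x$-equivalent entries and add their counts.
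   - (c) Append to $U$ every $(Y,a)\in T_x$ such that $Y$ is connected and $V(Y)$ meets $e_x$ and avoids $V(\sigma_x)$.
3. Merge isomorphic entries of $U$, add their counts, and return $U$.

---

**Lemma 11.** *Algorithm 1 is correct and runs in polynomial time.*

*Proof.* We first show, by induction, that the tables are correct. The bridges of different children of $x$ share only vertices of $\sigma_x^+$. A member of $\mathcal A_x$ therefore decomposes uniquely into a subset of $\{e_x\}$ and one set $Z\subseteq B_{x'}$ for each child $x'$, with $\sigma_x^+\cup Z$ connected. Conversely, every such union is in $\mathcal A_x$.

Each of these sets $Z$ belongs to $\mathcal A_{x'}$. An isomorphism witnessing $Z\sim_{x'}Z'$ restricts to an isomorphism from $\sigma_x^+\cup Z$ to $\sigma_x^+\cup Z'$ that fixes $V(\sigma_x^+)$ pointwise. Such isomorphisms for different children can be combined. Hence both the connectivity test in step 2(b) and the class of $Y\cup Z$ depend only on the classes of $Y$ and $Z$. The counts multiply and add as stated.

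The conditions in step 2(c) are invariant under $\sim_x$. We claim that each connected $Y\subseteq H$ is counted at exactly one node. Descend from the root, maintaining that $Y\subseteq B_x$ and that $V(Y)$ avoids $V(\sigma_x)$. If $V(Y)$ meets $e_x$, then $Y\in\mathcal A_x$ and $Y$ is counted at $x$. Otherwise $Y$ lies in the bridge of one child, and we continue there. The nodes with $Y\subseteq B_x$ form a path from the root, and step 2(c) selects only the first one whose edge meets $V(Y)$. This proves the claim and the correctness.

It remains to bound the time. For $Y\in\mathcal A_x$, the hypergraph $\sigma_x^+\cup Y$ is isomorphic to one of $N(H)$ fixed subhypergraphs of $H$. The isomorphism maps $\sigma_x^+$ to a chain of $H$. By Theorem 3 and Lemma 4, the relation $\sim_x$ has at most
$$2\cdot N(H)\cdot(2N(H))^\gamma\cdot r^{\gamma\log(2N(H))}$$
classes. Thus all tables have polynomial size, also before merging. The counts are at most $2^{|H|}$.

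To test $\sim_x$, compare membership of $e_x$, give the vertices of $\sigma_x^+$ distinct new labels, and apply Lemma 10 to the hypergraphs $\sigma_x^+\cup Y$. Step 3 uses Lemma 10 directly. □

### 5.3 Proof of Theorem 1

Apply Algorithm 1 to each component of a hypergraph, and merge the results by their codes. This proves the statement on occurrence counts.

For incremental listing, let $H$ be the disjoint union of the transactions, so that its patterns form $\mathcal F(\mathcal D,1)$. Put $n=|V(H)|$. Order the edges arbitrarily, and let $H_i$ consist of the first $i$ edges. For $i=1,2,\dots,|H|$, compute the patterns of $H_i$ and print those not printed before.

Let $H_{i+1}=H_i\cup\{e\}$. If a connected $Y\subseteq H_{i+1}$ contains $e$, then $Y\setminus\{e\}$ has at most $r$ components. The pattern of $Y$ is determined by their patterns and by the positions in them of the vertices of $e$. Therefore
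$$N(H_{i+1})\le N(H_i)+\big((N(H_i)+1)(rn+1)\big)^r.$$
Each stage thus takes time polynomial in the input size and the number of patterns already printed. There are $|H|$ stages, so the algorithm runs in incremental polynomial time. □

### 5.4 Further Tractable Cases

For fixed rank and any threshold $t$, Theorem 1 computes $\mathcal F(\mathcal D,t)$ in time polynomial in the input size and $\max_{H\in\mathcal D}N(H)$. It also evaluates the connected subgraph kernel $\sum_P\mathrm{occ}(P,G)\,\mathrm{occ}(P,G')$ in time polynomial in the input size and $N(G)+N(G')$. Measured by input size alone, subgraph kernels are NP-hard [7], and computing $N(G)$ is #P-complete even for trees [8].

The theorem also extends to other pattern languages.

**Corollary 12.** *The following can be listed up to isomorphism in incremental polynomial time:*

(i) *all nonempty subhypergraphs, connected or not, occurring in a database of labeled hypergraphs of fixed rank;*

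(ii) *all connected induced subgraphs occurring in a database of labeled graphs of fixed maximum degree;*

(iii) *all connected sets of facts occurring in a database of relational structures over a fixed finite vocabulary.*

*Proof.* (i) As in [9], add one new vertex to each transaction, give all these vertices the same unused label, and insert each into every edge of its transaction. The rank increases by one.

(ii) Let $\delta$ bound the degree. For each vertex $u$ of a graph $G$, form a hyperedge from the edges of $G$ at $u$ and $\delta-\deg(u)$ new elements, all labeled $0$. Add one further new element labeled $\lambda(u)+1$. Two vertex sets induce isomorphic graphs exactly when their hyperedges form isomorphic hypergraphs. Connectivity is also preserved.

(iii) A *fact* is a tuple together with its relation symbol. Let $H$ be the hypergraph whose edges are the sets of elements of the facts. Its rank is bounded, each edge carries a bounded number of facts, and $N(H)$ is at most the number of relational patterns. Theorem 3 therefore gives the required bounds.

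In Lemma 10, add to the description of each edge its facts, written with the vertex names. In Algorithm 1, let $Y$ range over sets of facts, let the edges of the chain carry all their facts, and initialize $T_x$ with all sets of facts on $e_x$. Sets related by $\sim_x$ must have the same facts on $e_x$. Lemmas 4 and 11 hold with the same proofs. In Section 5.3, add one fact at a time. □

## 6 Conclusion and Further Research

For every fixed rank $r\ge2$ and fixed threshold $t$, and assuming P ≠ NP, frequent subhypergraph mining can be solved in output-polynomial time if and only if $t=1$. The second transaction in the hardness proof of [9] is therefore necessary. A single hypergraph of bounded rank always has enough patterns to pay for finding all of them.

Three questions remain open.

(i) Does Theorem 1 hold for unbounded rank? This would cover the induced subgraphs of arbitrary graphs. Theorem 3(i) fails there: two large edges can share arbitrarily many vertices.

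(ii) Can threshold one be handled with polynomial delay, or in polynomial space? Our tables may be exponential in the input size.

(iii) What is the least exponent in Theorem 3(ii), already for ordinary graphs? A small value would be a first step towards a practical algorithm.
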